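# Discrete-Time LQ Stochastic Non-zero-Sum Difference Games with Random Coefficients: A Folk Theorem for Approximate Open-Loop Equilibria at Riccati Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop Nash equilibria of discrete-time linear quadratic (LQ) games with random coefficients are given by a non-symmetric stochastic Riccati equation as long as a certain random matrix has a bounded inverse. This paper studies what happens when it does not. We consider two-person games with bounded path-dependent coefficients, in which each cost is uniformly convex in the player's own control. The control-related cost coefficients carry independent transitory shocks, with densities bounded above and below on an interval. Such a game has at most one Nash equilibrium, and it has an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$. For almost all shock amplitudes exactly one of two cases occurs. Either the Riccati equation is solvable and all $\varepsilon$-equilibria lie within $O(\sqrt\varepsilon)$ of the equilibrium it defines, or a determinant changes sign at some time $\kappa$ and no equilibrium exists for any initial state. In the second case we prove a folk theorem, for atomless noise and under a rank condition on the dynamics. For at least one player, and for both under a coupling condition, arbitrary behaviour before $\kappa$, at the histories from which that player's sign change can be reached, is part of an $\varepsilon$-equilibrium for every $\varepsilon>0$. Under uniform forms of these hypotheses, the least control energy needed is $\varepsilon^{-1+o(1)}$. A scalar example shows that non-existence and the folk theorem also occur without shocks, with Gaussian noise, smooth coefficients and positive definite weights.

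## 1 Introduction

Non-zero-sum LQ games go back to Starr and Ho [2]. Their open-loop Nash equilibria solve a Hamiltonian system, which is usually decoupled by a non-symmetric Riccati equation. In optimal control, positive weights make this procedure succeed. In games they do not. Eisele [3] exhibited non-existence and non-uniqueness of equilibria, and Engwerda [4] showed that an equilibrium may exist although the Riccati equation has no solution. For stochastic differential games we refer to Hamadène [5] and to Sun and Yong [6].

In discrete time, the Riccati recursion requires one matrix inversion per step [7, 8]. For deterministic games this is possible for generic data, so it is commonly taken as an assumption, as in the recent work of Salizzoni et al. [9]. Ji and Liu [10] gave a necessary and sufficient invertibility condition for scalar linear forward-backward difference equations driven by a finite-state process. Wu, Li and Meng [1] treated games with random coefficients. They characterized equilibria by a stochastic Hamiltonian system and obtained a feedback representation when a random matrix $\Upsilon_k$ has a bounded inverse at every step. They left open the question of verifiable conditions for this.

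With random coefficients, invertibility is no longer a harmless assumption. A continuously distributed determinant may change sign, and then it takes arbitrarily small values although it is almost surely nonzero. The results above do not say what becomes of the game in this situation.

**This paper shows that such a sign change destroys the equilibrium and makes approximate equilibria indeterminate.** We start from any game of the type studied in [1] and add independent, publicly observed, one-period shocks of any positive size to the cost coefficients that involve the controls. We assume that each cost is uniformly convex in the player's own control. The contributions are the following.

- There is at most one Nash equilibrium, and $\varepsilon$-Nash equilibria exist for every $\varepsilon>0$ (Theorem 4.2). No monotonicity, smallness or invertibility is needed.
- For almost all shock amplitudes, an equilibrium exists if and only if every $\Upsilon_k$ has a bounded inverse. The answer does not depend on the initial state or on the linear terms, and it is read from the signs of finitely many random determinants (Theorem 4.7). For the game without shocks, the invertibility hypothesis of [1] is necessary and sufficient for an equilibrium to exist under all small shocks (Corollary 4.8).
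- The main result is a folk theorem (Theorem 4.9). Suppose that the sign change occurs at time $\kappa$, that the noise is atomless, and that the dynamics satisfy a rank condition. Then each player involved in the sign change can be assigned arbitrary actions at all earlier histories from which that player's sign change is reachable, and the assignment extends to an $\varepsilon$-equilibrium for every $\varepsilon$.
- After a sign change, every $\varepsilon$-equilibrium with small $\varepsilon$ has control energy at least $c/\varepsilon$. Under uniform hypotheses, any prescribed play can be supported with energy $\varepsilon^{-1+o(1)}$ (Theorem 4.11).
- The folk theorem also holds in the original model of [1] under regularity and spanning conditions (Proposition 4.12). In Example 4.13, every play of the first $N-2$ periods of an $N$-period scalar game extends to an $\varepsilon$-equilibrium.

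Finite-horizon folk theorems based on approximate optimality or on small doubts about rationality are due to Radner [11] and to Fudenberg and Maskin [12]. They rely on punishments, which open-loop strategies cannot express. The mechanism here is different. On rare events where $\Upsilon_\kappa$ is nearly singular, very large actions are almost best responses to each other, and their conditional means can shift earlier incentives by any amount.

Several tools are borrowed. Payoff shocks go back to Harsanyi [13], and their transitory form to Rust [14]. The duality between approximation and unique continuation is standard in controllability theory [15]. Averaging an inverse matrix over diagonal randomness comes from the theory of random Schrödinger operators [16, 17], and vertex tests for determinants come from interval analysis [18].

Section 2 states the problem. Section 3 gives a variational characterization of approximate equilibria. Section 4 analyses the Hamiltonian system and the Riccati equation and proves the main theorems. Section 5 concludes.

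## 2 Problem Statement

Let $\mathcal T=\{0,\dots,N-1\}$. Let $\omega_k$, $k\in\mathcal T$, be real random variables, put $\mathcal G_k=\sigma(\omega_0,\dots,\omega_k)$, and let $\mathcal G_{-1}$ be trivial. We assume
$$\mathbb E[\omega_k\mid\mathcal G_{k-1}]=0,\qquad \mathbb E[\omega_k^2\mid\mathcal G_{k-1}]=1 .$$
Player $i\in\{1,2\}$ chooses $u^i_k\in\mathbb R^{m_i}$. We write $\pi_k=(u^1_k,u^2_k)\in\mathbb R^d$ with $d=m_1+m_2$, and $I_i\subset\{1,\dots,d\}$ for the coordinates of player $i$.

The shock at time $k\in\mathcal T$ is
$$\eta_k=(\alpha_k,\beta^1_k,\beta^2_k,\gamma_k)\in\mathbb R^d\times\mathbb R^{m_1\times n}\times\mathbb R^{m_2\times n}\times\mathbb R^d .$$
All entries of all shocks are mutually independent and independent of $(\omega_k)$. Each entry has a density on $[-1,1]$ that is bounded and bounded away from zero. The players see $\eta_k$ before acting at time $k$. Thus, with $\eta_N=0$,
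$$\mathcal F_{k-1}=\mathcal G_{k-1}\vee\sigma(\eta_0,\dots,\eta_k),\qquad \mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}].$$
Let $\mathcal H$ be the Hilbert space of processes $\pi$ with $\pi_k$ measurable for $\mathcal F_{k-1}$ and with finite *energy* $\|\pi\|^2=\mathbb E\sum_k|\pi_k|^2$. The $L^2$ norm of a random vector is also written $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The state equation is
$$x_{k+1}=\mathsf A_kx_k+\mathsf B^1_ku^1_k+\mathsf B^2_ku^2_k+\mathsf b_k,\qquad x_0=\xi\in\mathbb R^n,\tag{2.1}$$
where $\mathsf A_k=A_k+\omega_kD_k$, $\mathsf B^i_k=B^i_k+\omega_kE^i_k$ and $\mathsf b_k=b_k+\omega_k\sigma_k$. Player $i$ minimizes
$$\begin{aligned}\mathcal J_i(\pi)=\tfrac12\mathbb E\Big\{&\langle G^ix_N,x_N\rangle+2\langle g^i,x_N\rangle+\sum_{k\in\mathcal T}\big[\langle Q^i_kx_k,x_k\rangle+2\langle L^i_kx_k,u^i_k\rangle\\&+\langle R^i_ku^i_k,u^i_k\rangle+2\langle q^i_k,x_k\rangle+2\langle\rho^i_k,u^i_k\rangle\big]\Big\}.\end{aligned}\tag{2.2}$$
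The symbols $G,g,Q_k,L_k,q_k,\rho_k$ denote the coefficients of the two players stacked vertically. We also put
$$\mathsf B_k=(\mathsf B^1_k\ \ \mathsf B^2_k),\qquad R_k=\operatorname{diag}(R^1_k,R^2_k),\qquad \tilde L_k=\operatorname{diag}(L^1_k,L^2_k),$$
$$\tilde{\mathsf A}_k=\operatorname{diag}(\mathsf A_k,\mathsf A_k),\qquad \tilde{\mathsf B}_k=\operatorname{diag}(\mathsf B^1_k,\mathsf B^2_k).$$

**Assumption 2.1.** For a vector of amplitudes $s=(s_0,\dots,s_{N-1})\in[0,\infty)^N$,
$$R_k=\bar R_k+s_k\operatorname{diag}(\alpha_k),\qquad L^i_k=\bar L^i_k+s_k\beta^i_k,\qquad \rho_k=\bar\rho_k+s_k\gamma_k .$$
The barred coefficients and $A_k,D_k,B^i_k,E^i_k,b_k,\sigma_k,Q_k,q_k$ are $\mathcal G_{k-1}$-measurable, and $G,g$ are $\mathcal G_{N-1}$-measurable. Among these, the matrices are bounded and the vectors are square integrable. The matrices $G^i,Q^i_k,R^i_k$ are symmetric.

We write $s>0$ if every $s_k$ is positive. The *base game* is obtained by setting $s=0$ and $\mathcal F_k=\mathcal G_k$. It is the model of [1]. Section 3 and Lemma 4.3 apply to it as well.

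**Assumption 2.2.** There is $c>0$ such that, for $i=1,2$ and every control $w$ of player $i$, the solution of $x_{k+1}=\mathsf A_kx_k+\mathsf B^i_kw_k$, $x_0=0$, satisfies
$$\mathbb E\Big\{\langle G^ix_N,x_N\rangle+\sum_k\big[\langle Q^i_kx_k,x_k\rangle+2\langle L^i_kx_k,w_k\rangle+\langle R^i_kw_k,w_k\rangle\big]\Big\}\ge c\|w\|^2 .$$

**Remark 2.1.** Assumption 2.2 follows from the standard condition used in [1]:
$$G^i\succeq0,\qquad R^i_k\succeq\delta I,\qquad Q^i_k-L_k^{i\top}(R^i_k)^{-1}L^i_k\succeq0\qquad(\delta>0).\tag{2.3}$$
Indeed, the left side is then at least $\delta\|w+(R^i)^{-1}L^ix\|^2$, and the map $w\mapsto w+(R^i)^{-1}L^ix$ has a bounded inverse by forward substitution. Also, if the base game satisfies Assumption 2.2, so does the game with small $s$. To see this, condition on the shocks to enlarge the filtration, and note that the quadratic form then changes by $O(|s|)\|w\|^2$.

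The next assumption is used only for the folk theorem. Its rank condition is generic when $m_1,m_2\le n$.

**Assumption 2.3.** For each $k\in\mathcal T$, almost surely, the conditional law of $\omega_k$ given $\mathcal G_{k-1}$ has no atoms, and the matrices
$$\begin{pmatrix}A_k&B^i_k\\ D_k&E^i_k\end{pmatrix},\qquad i=1,2,\tag{2.4}$$
have full column rank.

**Definition 2.2.** The *regret* $\operatorname{Reg}(\pi)$ is the supremum of the amounts by which a player can lower their own cost through a unilateral deviation from $\pi\in\mathcal H$. We call $\pi$ an *$\varepsilon$-Nash equilibrium* if $\operatorname{Reg}(\pi)\le\varepsilon$, and a *Nash equilibrium* if $\operatorname{Reg}(\pi)=0$.

A *mask* $K$ is a sequence of $\mathcal G_{k-1}$-measurable diagonal $d\times d$ matrices $K_k$ with entries in $\{0,1\}$. It acts on $\mathcal H$ as an orthogonal projection. We call $\bar\pi\in\mathcal H$ *sustainable on $K$* if for every $\varepsilon>0$ there is an $\varepsilon$-Nash equilibrium $\pi$ with $K\pi=K\bar\pi$. If $K_k=I$ for $k<\kappa$ and $K_k=0$ for $k\ge\kappa$, we say *sustainable before $\kappa$*.

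**Problem 2.3.** Decide when Nash and $\varepsilon$-Nash equilibria exist, and determine which plays are sustainable.

## 3 Variational Characterization of Approximate Nash Equilibria

This section measures regret by the gradients of the costs and turns sustainability into a question about a dual system. For $\pi\in\mathcal H$ with state $x$, define
$$\left\{\begin{aligned}Y_k&=\mathbb E_k[\tilde{\mathsf A}_k^\top Y_{k+1}]+Q_kx_k+\tilde L_k^\top\pi_k+q_k,\qquad Y_N=Gx_N+g,\\ r_k(\pi)&=\mathbb E_k[\tilde{\mathsf B}_k^\top Y_{k+1}]+L_kx_k+R_k\pi_k+\rho_k .\end{aligned}\right.\tag{3.1}$$
The Hamiltonian system of [1] consists of (2.1), (3.1) and the condition $r(\pi)=0$. Since $|\mathbb E_k[\omega_kY]|^2\le\mathbb E_k|Y|^2$, we have
$$r(\pi)=\mathcal N\pi+r(0)$$
for a bounded linear operator $\mathcal N$ on $\mathcal H$. We denote its blocks by $\mathcal N_{ij}$.

For $z=(z^1,z^2)\in\mathcal H$, define the dual state $\chi_k=(\chi^1_k,\chi^2_k)\in\mathbb R^{2n}$ and the dual adjoint process $\psi_k\in\mathbb R^n$ by
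$$\left\{\begin{aligned}\chi_{k+1}&=\tilde{\mathsf A}_k\chi_k+\tilde{\mathsf B}_kz_k,&\chi_0&=0,\\ \psi_k&=\mathbb E_k[\mathsf A_k^\top\psi_{k+1}]+Q_k^\top\chi_k+L_k^\top z_k,\qquad&\psi_N&=G^\top\chi_N .\end{aligned}\right.\tag{3.2}$$
Thus $\chi^i$ is the change of the state caused by the deviation $z^i$ of player $i$.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, for all $\pi,z\in\mathcal H$,*
$$c\|r(\pi)\|^2\le\operatorname{Reg}(\pi)\le C\|r(\pi)\|^2,\tag{3.3}$$
$$(\mathcal N^*z)_k=\mathbb E_k[\mathsf B_k^\top\psi_{k+1}]+\tilde L_k\chi_k+R_kz_k .\tag{3.4}$$

*Proof.* Summing the increments of $\mathbb E\langle Y_k,\chi_k\rangle$ gives
$$\begin{aligned}\langle r(\pi),z\rangle=\mathbb E\Big\{\langle Gx_N+g,\chi_N\rangle+\sum_k\big[&\langle Q_kx_k+\tilde L_k^\top\pi_k+q_k,\chi_k\rangle\\&+\langle L_kx_k+R_k\pi_k+\rho_k,z_k\rangle\big]\Big\}.\end{aligned}\tag{3.5}$$
Comparison with (2.2) shows that a deviation $z^i$ changes the cost of player $i$ by
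$$\langle r^i(\pi),z^i\rangle+\tfrac12\langle\mathcal N_{ii}z^i,z^i\rangle .\tag{3.6}$$
Here $\mathcal N_{ii}$ is the self-adjoint operator of the form in Assumption 2.2, so it is bounded and coercive. The minimum of (3.6) is $-\frac12\langle\mathcal N_{ii}^{-1}r^i,r^i\rangle$, which gives (3.3).

For (3.4), set $\xi$ and all inhomogeneous terms to zero in (3.5). The terms containing $x$ are
$$\mathbb E\Big\{\langle x_N,\psi_N\rangle+\sum_k\langle x_k,Q_k^\top\chi_k+L_k^\top z_k\rangle\Big\}.$$
Summing the increments of $\mathbb E\langle x_k,\psi_k\rangle$ shows that they equal $\mathbb E\sum_k\langle\pi_k,\mathsf B_k^\top\psi_{k+1}\rangle$. ∎

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $K$ be a mask. Then $\bar\pi$ is sustainable on $K$ if and only if*
$$\langle r(\bar\pi),z\rangle=0\quad\text{for every }z\in\mathcal H\text{ with }(I-K)\mathcal N^*z=0 .$$

*Proof.* The profiles that agree with $\bar\pi$ on $K$ are $\pi=\bar\pi+(I-K)w$ with $w\in\mathcal H$, and $r(\pi)=r(\bar\pi)+\mathcal N(I-K)w$. By (3.3), sustainability means that $r(\bar\pi)$ lies in the closure of the range of $\mathcal N(I-K)$. This closure is the orthogonal complement of the kernel of $(I-K)\mathcal N^*$. ∎

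## 4 Stochastic Hamiltonian Systems and Singular Riccati Equations

By Theorem 3.2, the fewer square-integrable solutions the dual system has, the more plays are sustainable. We first show that the shocks exclude nonzero solutions starting from a zero state. We then show that a sign change in the Riccati recursion also forces components of the dual state to vanish.

### 4.1 Uniqueness and Approximate Solvability of the Hamiltonian System

**Lemma 4.1.** *Let Assumption 2.1 hold with $s>0$. Then $\mathcal N$ is injective. Moreover, if $K$ is a mask, $Kz=0$ and $(I-K)\mathcal N^*z=0$, then $z=0$.*

*Proof.* We regard all processes as Borel functions of $(\omega,\eta)$. Choose versions of the matrices in Assumption 2.1 that are bounded everywhere. Choose conditional laws of $\omega_k$ that have second moment one after every history $h=(\omega_0,\dots,\omega_{k-1})$.

The subgame $(k,h)$ is driven by $\eta_k,\omega_k,\dots,\eta_{N-1},\omega_{N-1}$. It does not involve the earlier shocks. Call a square-integrable adapted sequence $(z_k,\dots,z_{N-1})$ in this subgame a *null solution* if, with (3.2) started from $\chi_k=0$,
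$$K_jz_j=0,\qquad (I-K_j)\big(\mathbb E_j[\mathsf B_j^\top\psi_{j+1}]+\tilde L_j\chi_j+R_jz_j\big)=0\tag{4.1}$$
for all $j\ge k$. We prove by backward induction on $k$ that, for every $h$, all null solutions vanish. For $k=N$ there is nothing to prove.

Fix $(k,h)$. Let $V$ be the set of $y\in\mathbb R^d$ with the following property: starting from $\chi_k=0$ and $z_k=y$, some square-integrable adapted continuation that does not depend on $\eta_k$ satisfies (4.1) for all $j>k$. This set is a linear space.

The continuation is unique. Indeed, the difference of two continuations has $\chi_{k+1}=0$. By Fubini's theorem, for almost every $\omega_k$ it is a null solution of the subgame $(k+1,(h,\omega_k))$, so it vanishes. Hence $y\mapsto\mathbb E[\mathsf B_k^\top\psi_{k+1}]$ is a linear map on $V$. Extend it to a $d\times d$ matrix $W$. Neither $V$ nor $W$ depends on $\eta_k$.

Now let $z$ be a null solution. By Fubini's theorem, for almost every $\eta_k$ the vector $y=z_k(\eta_k)$ belongs to $V$ and satisfies
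$$K_ky=0,\qquad (I-K_k)\big(W+\bar R_k+s_k\operatorname{diag}(\alpha_k)\big)y=0 .$$
If $K_k=I$, then $y=0$. Otherwise, the principal minor selected by $I-K_k$ is a nonzero polynomial in $\alpha_k$, so it is almost surely nonzero and again $y=0$. By uniqueness of the continuation, $z=0$.

The case $k=0$ is the second assertion. For the first, repeat the argument with $K=0$ and with the homogeneous versions of (2.1) and (3.1) in place of (3.2) and (3.4). When $x_k=0$, the equation at time $k$ again has the form $(W+\bar R_k+s_k\operatorname{diag}(\alpha_k))\pi_k=0$. ∎

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold with $s>0$. Then the game has at most one Nash equilibrium, and it has an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$.*

*Proof.* Uniqueness follows from (3.3) and the injectivity of $\mathcal N$. Lemma 4.1 with $K=0$ shows that $\mathcal N^*$ is injective. Theorem 3.2 with $K=0$ then gives the $\varepsilon$-equilibria. ∎

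### 4.2 Riccati Equations and Existence of Nash Equilibria

We recall the recursion of [1]. Put $T_N=G$ and $\phi_N=g$. Given a bounded $T_{k+1}$ and a square-integrable $\phi_{k+1}$, define
$$\begin{aligned}
\Delta_k&=Q_k+\mathbb E_k[\tilde{\mathsf A}_k^\top T_{k+1}\mathsf A_k],&\mathscr L_k^\top&=\tilde L_k^\top+\mathbb E_k[\tilde{\mathsf A}_k^\top T_{k+1}\mathsf B_k],\\
\Gamma_k&=L_k+\mathbb E_k[\tilde{\mathsf B}_k^\top T_{k+1}\mathsf A_k],&\Upsilon_k&=R_k+\mathbb E_k[\tilde{\mathsf B}_k^\top T_{k+1}\mathsf B_k],\\
\Theta_k&=q_k+\mathbb E_k[\tilde{\mathsf A}_k^\top(T_{k+1}\mathsf b_k+\phi_{k+1})],\quad&\Phi_k&=\rho_k+\mathbb E_k[\tilde{\mathsf B}_k^\top(T_{k+1}\mathsf b_k+\phi_{k+1})].
\end{aligned}$$
The four matrices are bounded and the two vectors are square integrable. Step $k$ is *regular* if $\Upsilon_k$ has an essentially bounded inverse. In that case the recursion continues with
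$$T_k=\Delta_k-\mathscr L_k^\top\Upsilon_k^{-1}\Gamma_k,\qquad \phi_k=\Theta_k-\mathscr L_k^\top\Upsilon_k^{-1}\Phi_k .\tag{4.2}$$
Step $k$ is *reached* if all later steps are regular. For such $k$ and $\pi\in\mathcal H$, put
$$\hat r_k(\pi)=\Upsilon_k\pi_k+\Gamma_kx_k+\Phi_k .$$

**Lemma 4.3.** *Let Assumption 2.1 hold and let step $k$ be reached.*

*(i) For all $j\ge k$, $\|\hat r_j(\pi)\|\le C\|r(\pi)\|$.*

*(ii) If $\hat r_j(\pi)=0$ for all $j>k$, then $r_j(\pi)=\hat r_j(\pi)$ for all $j\ge k$, and $Y_k=\Delta_kx_k+\mathscr L_k^\top\pi_k+\Theta_k$.*

*(iii) If $(\mathcal N^*z)_j=0$ for all $j\ge k$, then $\Upsilon_j^\top z_j+\mathscr L_j\chi_j=0$ for all $j\ge k$.*

*Proof.* Put $Z_j=Y_j-T_jx_j-\phi_j$ for $j>k$, so that $Z_N=0$. Substituting (2.1) into (3.1) gives, for $j\ge k$,
$$r_j=\hat r_j+\mathbb E_j[\tilde{\mathsf B}_j^\top Z_{j+1}],\qquad Y_j=\Delta_jx_j+\mathscr L_j^\top\pi_j+\Theta_j+\mathbb E_j[\tilde{\mathsf A}_j^\top Z_{j+1}].$$
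For $j>k$, the second identity and (4.2) give
$$Z_j=\mathscr L_j^\top\Upsilon_j^{-1}\hat r_j+\mathbb E_j[\tilde{\mathsf A}_j^\top Z_{j+1}].$$
Assertions (i) and (ii) follow by backward induction.

For (iii), suppose that $\psi_{j+1}=T_{j+1}^\top\chi_{j+1}$, which is true for $j=N-1$. Then (3.2) and (3.4) give
$$(\mathcal N^*z)_j=\Upsilon_j^\top z_j+\mathscr L_j\chi_j,\qquad \psi_j=\Delta_j^\top\chi_j+\Gamma_j^\top z_j .$$
If $j>k$, eliminating $z_j$ gives $\psi_j=T_j^\top\chi_j$, and the induction continues. ∎

By backward induction, $T_{k+1}$ and $\phi_{k+1}$ are functions of $\omega_0,\dots,\omega_k$ and $\eta_{k+1}$ only. The conditional expectations in the recursion are therefore $\mathcal G_{k-1}$-measurable. At a reached step we can thus write
$$\Upsilon_k=\bar\Upsilon_k+s_k\operatorname{diag}(\alpha_k),\qquad \mathscr L_k=\bar{\mathscr L}_k+s_k\operatorname{diag}(\beta^1_k,\beta^2_k),\qquad \Phi_k=\bar\Phi_k+s_k\gamma_k,\tag{4.3}$$
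where the barred terms are $\mathcal G_{k-1}$-measurable and do not depend on $s_0,\dots,s_k$. Similarly, $\Gamma_k$ depends on the shocks only through $\beta^1_k$ and $\beta^2_k$.

For a $d\times d$ matrix $W$ and an amplitude $\lambda>0$, let
$$p_W(a)=\det\big(W+\lambda\operatorname{diag}(a)\big),\qquad a\in[-1,1]^d .$$
This polynomial is affine in each $a_j$, and the coefficient of $a_1\cdots a_d$ is $\lambda^d$. Let $\mathcal W^i(\lambda)$ be the set of $W$ for which $p_W$ takes both signs on some segment in the cube parallel to a coordinate axis $j\in I_i$. This condition is open in $(W,\lambda)$.

**Lemma 4.4.** *(i) The following are equivalent: $p_W$ has a zero in $(-1,1)^d$; $p_W$ takes both signs on $\{-1,1\}^d$; $W\in\mathcal W^1(\lambda)\cup\mathcal W^2(\lambda)$.*

*(ii) If the two off-diagonal blocks of $W$ have no zero entry, then $W\in\mathcal W^1(\lambda)$ if and only if $W\in\mathcal W^2(\lambda)$.*

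*(iii) For $0<\theta<1$, the integral of $|p_W|^{-\theta}$ over the cube is bounded uniformly in $W$.*

*Proof.* (i) The value at an interior point is an average of the vertex values with positive weights, and the vertex values are not all zero. So an interior zero forces both signs at the vertices.

If both signs occur, choose two interior points at which $p_W$ has opposite signs. After a small perturbation, $p_W$ is nonzero at all points obtained by mixing their coordinates. Passing from one point to the other one coordinate at a time, we find a sign change on a coordinate segment. Finally, such a segment can be moved slightly into the open cube, where it contains a zero.

(ii) Suppose that the sign changes in a direction $j\in I_1$, and take $l\in I_2$. Write $p_W=p_1\cdot(a_j-\zeta)$, where $p_1$ is a polynomial and $\zeta$ is a rational function of the other variables. On some nonempty open set $U\subset(-1,1)^{d-1}$ we have $p_1\ne0$ and $|\zeta|<1$. With $X=W+\lambda\operatorname{diag}(a)$, computing $\partial_l\partial_j\log|p_W|$ in two ways gives the identity of rational functions
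$$\frac{\partial_l\zeta}{(a_j-\zeta)^2}=-\lambda^2(X^{-1})_{jl}(X^{-1})_{lj}.$$
For $X=W+tI$ and $t\to\infty$, the product of the two entries is $W_{jl}W_{lj}t^{-4}+O(t^{-5})$. So $\partial_l\zeta$ is not identically zero, and it is nonzero at some point of $U$. Taking $a_j=\zeta$ there gives an interior zero of $p_W$ with $\partial_lp_W=-p_1\partial_l\zeta\ne0$. Hence $W\in\mathcal W^2(\lambda)$. The converse is symmetric.

(iii) Apply the inequality $\int_{-1}^1|p_1a+p_0|^{-\theta}\,da\le\frac2{1-\theta}|p_1|^{-\theta}$ in each variable in turn. The resulting bound is $(2/(1-\theta))^d\lambda^{-d\theta}$. ∎

**Definition 4.5.** The game is *regular* if all steps are regular. Otherwise its *breakdown time* $\kappa$ is the step that is reached but not regular. If $s_\kappa>0$, put
$$\Omega^i=\{\bar\Upsilon_\kappa\in\mathcal W^i(s_\kappa)\}.$$
Player $i$ is *resonant* if $\mathbb P(\Omega^i)>0$. The game is *resonant* if some player is.

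Let $\Sigma_k$ be the compact support of the law of $\bar\Upsilon_k$. The law of $(\bar\Upsilon_k,\alpha_k)$ has support $\Sigma_k\times[-1,1]^d$. Hence a reached step $k$ is regular if and only if
$$\det\big(W+s_k\operatorname{diag}(a)\big)\ne0\quad\text{for all }(W,a)\in\Sigma_k\times[-1,1]^d .\tag{4.4}$$
By Lemma 4.4(i), resonance means that at a reached step the $2^d$ determinants $\det(\bar\Upsilon_k+s_k\operatorname{diag}(a))$, $a\in\{-1,1\}^d$, include both signs with positive probability.

The next lemma is the central estimate. Its first inequality will give non-existence, and its second will give the folk theorem.

**Lemma 4.6.** *Let Assumption 2.1 hold, and let the game have breakdown time $\kappa$ with $s_\kappa>0$. Let $\mathcal C\subset\mathcal W^i(s_\kappa)$ be compact and put $\mathcal E=\{\bar\Upsilon_\kappa\in\mathcal C\}$. There are $C,t_0>0$ such that, for $0<t\le t_0$ and all $\pi,z\in\mathcal H$,*
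$$t\,\mathbb P(\mathcal E)\le C\big(\|\hat r_\kappa(\pi)\|^2+t^2\|\pi_\kappa\|^2\big),\tag{4.5}$$
$$t\,\mathbb E\big[|\chi^i_\kappa|^2\mathbf 1_{\mathcal E}\big]\le C\big(\|\Upsilon_\kappa^\top z_\kappa+\mathscr L_\kappa\chi_\kappa\|^2+t^2\|z_\kappa\|^2\big).\tag{4.6}$$

*Proof.* Let $\mathcal F^-=\mathcal G_{\kappa-1}\vee\sigma(\eta_0,\dots,\eta_{\kappa-1})$. This $\sigma$-field is independent of $\eta_\kappa$, and $x_\kappa$ and $\chi_\kappa$ are measurable with respect to it. We now omit the time index $\kappa$.

Every point of $\mathcal C$ has a bounded neighbourhood $O$ with the following property. There are $j\in I_i$, a constant $c_0>0$ and a box $U\subset[-1,1]^{d-1}$ of positive volume such that, when $W\in O$ and the coordinates other than $a_j$ lie in $U$, the values of $p_W$ at $a_j=\pm1$ have opposite signs and modulus at least $c_0$. Finitely many such neighbourhoods cover $\mathcal C$, so it suffices to treat $\mathcal E=\{\bar\Upsilon\in O\}$.

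On these segments $c_0\le|\partial_jp_W|\le C$. For $t\le c_0$, the set $\{a_j:|p_W|\le t\}$ is therefore a subinterval of $[-1,1]$ of length at least $2t/C$. Define the event
$$S=\mathcal E\cap\{(\alpha_l)_{l\ne j}\in U\}\cap\{|\det\Upsilon|\le t\}.$$
Since the densities are bounded below,
$$\mathbb P(S\mid\mathcal F^-)\ge ct\,\mathbf 1_{\mathcal E}.\tag{4.7}$$

Let $v^\top$ be the $j$th row and $w$ the $j$th column of the adjugate of $\Upsilon$. They are bounded. If $e_j$ is the $j$th unit vector, then
$$v^\top\Upsilon=(\det\Upsilon)e_j^\top,\qquad \Upsilon w=(\det\Upsilon)e_j,\qquad s_\kappa v_j=s_\kappa w_j=\partial_jp_{\bar\Upsilon}(\alpha).$$
Hence, on $S$,
$$|v^\top(\Gamma x+\Phi)|\le C|\hat r|+t|\pi|,\qquad |w^\top\mathscr L\chi|\le C|\Upsilon^\top z+\mathscr L\chi|+t|z| .\tag{4.8}$$

By (4.3), $v^\top(\Gamma x+\Phi)$ equals $s_\kappa v_j\gamma_j$ plus terms that do not involve $\gamma_j$. Condition on $\mathcal F^-$ and on all other entries of $\eta_\kappa$. On $S$, the conditional second moment is then at least $c_0^2\operatorname{Var}(\gamma_j)$.

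Likewise, let $\beta$ be the row of $\beta^i$ that corresponds to the coordinate $j$. Then $w^\top\mathscr L\chi$ equals $s_\kappa w_j\,\beta\chi^i$ plus terms that do not involve $\beta$. Given $\mathcal F^-$ and the other entries of $\eta_\kappa$, its second moment on $S$ is at least $c|\chi^i|^2$.

The event $S$ involves neither $\gamma_j$ nor $\beta$. Squaring (4.8), integrating over $S$ and using (4.7) gives both inequalities. ∎

**Theorem 4.7.** *Let Assumption 2.1 hold.*

*(i) For every base game and Lebesgue-almost every $s\in(0,\infty)^N$, the game is either regular or resonant.*

*Suppose in addition that Assumption 2.2 holds.*

*(ii) A regular game has a unique Nash equilibrium $\pi^*$, given by*
$$\pi_k=-\Upsilon_k^{-1}(\Gamma_kx_k+\Phi_k).\tag{4.9}$$
*Every $\varepsilon$-Nash equilibrium satisfies $\|\pi-\pi^*\|\le C\sqrt\varepsilon$.*

*(iii) A resonant game has no Nash equilibrium, whatever the initial state and the inhomogeneous terms of the base game. For small $\varepsilon>0$, every $\varepsilon$-Nash equilibrium satisfies $\|u^1\|^2\ge c/\varepsilon$ and $\|u^2\|^2\ge c/\varepsilon$.*

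*Proof.* (i) By backward induction, the set of amplitudes for which step $k$ is reached is relatively open in $[0,\infty)^N$, and on this set $\bar\Upsilon_k$ depends continuously on $s$ in $L^\infty$. So regularity of step $k$ and resonance at time $k$ are both open conditions.

Fix $s_{k+1},\dots,s_{N-1}$ such that step $k$ is reached, and suppose that (4.4) fails for some $s_k\ge0$ at a point $(W,a)$. For each $s'_k>s_k$, the corresponding determinant vanishes at the interior point $(s_k/s'_k)a$. By Lemma 4.4(i), the open set $\mathcal W^1(s_k')\cup\mathcal W^2(s_k')$ meets $\Sigma_k$. Thus the game with amplitude $s'_k$ is resonant. At most one value of $s_k$ can therefore give a breakdown at $k$ without resonance. Fubini's theorem proves (i).

(ii) The representation (4.9) is that of [1]. By Lemma 4.3(i) and (ii) with $k=0$, $r(\pi)=0$ if and only if $\hat r(\pi)=0$. The affine map $\pi\mapsto\hat r(\pi)$ has a Lipschitz inverse, by forward substitution. So it has a unique zero $\pi^*$, and $\|\pi-\pi^*\|\le C\|\hat r(\pi)\|\le C\|r(\pi)\|$. Now use (3.3).

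(iii) Choose $i$ and a compact set $\mathcal C\subset\mathcal W^i(s_\kappa)$ with $\mathbb P(\mathcal E)>0$. By (4.5), Lemma 4.3(i) and (3.3), every $\pi$ with $\operatorname{Reg}(\pi)\le\varepsilon$ satisfies
$$t\le C(\varepsilon+t^2\|\pi\|^2),\qquad 0<t\le t_0 .$$
For $\varepsilon=0$ this fails as $t\to0$. For small $\varepsilon>0$, the choice $t=2C\varepsilon$ gives $\|\pi\|^2\ge c/\varepsilon$. Finally, the identity $\mathcal N_{11}u^1=r^1(\pi)-r^1(0)-\mathcal N_{12}u^2$ gives $\|u^1\|\le C(1+\|u^2\|)$, and the same holds with the players exchanged. ∎

**Corollary 4.8.** *Let a base game satisfy Assumptions 2.1 and 2.2. It is regular if and only if there is $s^*>0$ such that the game with shocks has a Nash equilibrium for every $s\in(0,s^*)^N$.*

*Proof.* By Remark 2.1, Assumption 2.2 holds for small $s$. If the base game is regular, then so is the game with small $s$, and Theorem 4.7(ii) applies.

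Suppose instead that the base game breaks down at $\kappa$. By the proof of Theorem 4.7(i), the game is resonant whenever $s_\kappa>0$ and $s_j=0$ for $j>\kappa$. Resonance is an open condition, so there are resonant games with arbitrarily small $s>0$. They have no equilibrium by Theorem 4.7(iii). ∎

### 4.3 The Folk Theorem

In a resonant game, define for $k\le\kappa$
$$\Omega^i_k=\{\mathbb P(\Omega^i\mid\mathcal G_{k-1})>0\}.$$
This is the set of histories at time $k$ from which the resonance of player $i$ can be reached. For a resonant player, $\Omega^i_0$ is the whole space. If the off-diagonal blocks of $\bar\Upsilon_\kappa$ almost surely have no zero entry, then $\Omega^1=\Omega^2$ almost surely by Lemma 4.4(ii), and both players are resonant.

**Theorem 4.9 (Folk theorem).** *Let Assumptions 2.1 and 2.2 hold with $s>0$, and let the game be resonant with breakdown time $\kappa\ge1$.*

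*(i) Suppose that Assumption 2.3 holds. For every $\bar\pi=(\bar u^1,\bar u^2)\in\mathcal H$ and every $\varepsilon>0$, there is an $\varepsilon$-Nash equilibrium $(u^1,u^2)$ such that*
$$u^i_k=\bar u^i_k\quad\text{a.s. on }\Omega^i_k,\qquad k<\kappa,\quad i=1,2 .$$

*(ii) Suppose instead that $\mathbb P(\Omega^1\cap\Omega^2)=1$. Then $\bar\pi$ is sustainable before $\kappa$ if and only if neither player can gain by a deviation that takes place before $\kappa$ and leaves $x_\kappa$ almost surely unchanged.*

*(iii) Along every sequence of $\varepsilon$-Nash equilibria with $\varepsilon\to0$, and for each $k\ge\kappa$,*
$$\pi_k+\Upsilon_k^{-1}(\Gamma_kx_k+\Phi_k)\to0\quad\text{in probability.}$$

*Proof.* *Step 1: The dual state vanishes at the resonance.* Let $z\in\mathcal H$ satisfy $(\mathcal N^*z)_k=0$ for all $k\ge\kappa$. By Lemma 4.3(iii), the first term on the right of (4.6) is zero. Divide (4.6) by $t$ and let $t\to0$. This gives $\chi^i_\kappa=0$ on $\mathcal E$. The open set $\mathcal W^i(s_\kappa)$ is a countable union of compact sets, so
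$$\chi^i_\kappa=0\quad\text{a.s. on }\Omega^i,\qquad i=1,2 .\tag{4.10}$$

*Step 2: Backward propagation under Assumption 2.3.* Let $k<\kappa$, and suppose that $\chi^i_{k+1}=0$ on $\Omega^i_{k+1}$. We have
$$\chi^i_{k+1}=(A_k\chi^i_k+B^i_kz^i_k)+\omega_k(D_k\chi^i_k+E^i_kz^i_k).$$
Consider the $\mathcal F_{k-1}$-measurable event $\{(\chi^i_k,z^i_k)\ne0\}$. On it the two brackets are not both zero, by the rank condition, so $\chi^i_{k+1}$ vanishes for at most one value of $\omega_k$. The conditional law of $\omega_k$ given $\mathcal F_{k-1}$ is its conditional law given $\mathcal G_{k-1}$, which has no atoms. Hence $\mathbb P(\Omega^i_{k+1}\mid\mathcal G_{k-1})=0$ on this event.

By the tower property, $\Omega^i_k=\{\mathbb P(\Omega^i_{k+1}\mid\mathcal G_{k-1})>0\}$ up to a null set. Induction from (4.10) therefore gives
$$\chi^i_k=0\ \text{ and }\ z^i_k=0\quad\text{a.s. on }\Omega^i_k,\qquad k<\kappa .\tag{4.11}$$

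*Step 3: Proof of (i).* Take the mask
$$K_k=\operatorname{diag}\big(\mathbf 1_{\Omega^1_k}I,\ \mathbf 1_{\Omega^2_k}I\big)\ \text{ for }k<\kappa,\qquad K_k=0\ \text{ for }k\ge\kappa .$$
Suppose that $(I-K)\mathcal N^*z=0$. Steps 1 and 2 apply, and (4.11) says that $Kz=0$. Lemma 4.1 then gives $z=0$. By Theorem 3.2, every $\bar\pi$ is sustainable on $K$.

*Step 4: Proof of (ii).* We claim that $(\mathcal N^*z)_k=0$ for all $k\ge\kappa$ if and only if
$$\chi_\kappa=0\quad\text{and}\quad z_k=0\ \text{ for all }k\ge\kappa .\tag{4.12}$$
If (4.12) holds, then $\chi_k$ and $\psi_k$ vanish for $k\ge\kappa$, and so does (3.4). Conversely, (4.10) gives $\chi_\kappa=0$. Each $\Upsilon_k$ with $k\ge\kappa$ is almost surely invertible; for $k=\kappa$ this is because $p_W$ is a nonzero polynomial. Lemma 4.3(iii) and forward induction now give $z_k=0$ for $k\ge\kappa$.

The space defined by (4.12) is the product of the two players' spaces of deviations described in (ii). By (3.6), $r(\bar\pi)$ is orthogonal to it exactly when none of these deviations is profitable. Theorem 3.2 gives (ii).

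*Step 5: Proof of (iii).* The expression equals $\Upsilon_k^{-1}\hat r_k(\pi)$. The first factor is almost surely finite and does not depend on $\pi$. The second tends to zero in $L^2$, by Lemma 4.3(i) and (3.3). ∎

**Remark 4.10.** (a) Suppose that the $\omega_k$ are independent, that the base matrices at time $k$ depend only on $\omega_{k-1}$, and that $G$ depends only on $\omega_{N-1}$. Then $\Omega^i$ is independent of $\mathcal G_{\kappa-2}$. In Theorem 4.9(i), the entire play of a resonant player before $\kappa$ is then arbitrary.

(b) An $\varepsilon$-equilibrium $\pi$ is an exact equilibrium of the game in which $\rho$ is replaced by the adapted process $\rho-r(\pi)$. It is the only one, since $\mathcal N$ is unchanged and injective. So each play in Theorem 4.9(i) belongs to the *unique* equilibrium of a game whose linear terms are arbitrarily close in $L^2$ to the given ones. This resembles the structure theorem of Weinstein and Yildiz [19], where beliefs are perturbed.

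The next result shows that the exponent in Theorem 4.7(iii) is sharp, and that it does not depend on which play is prescribed.

**Theorem 4.11.** *Let Assumptions 2.1 and 2.2 hold with $s>0$, and let the game have breakdown time $\kappa$. Suppose that $\Sigma_\kappa\subset\mathcal W^1(s_\kappa)\cap\mathcal W^2(s_\kappa)$ and that the matrices (2.4) have uniformly bounded left inverses. For every $\bar\pi\in\mathcal H$ and $\nu>0$ there is $C$ such that, for all small $\varepsilon>0$, some $\varepsilon$-Nash equilibrium agrees with $\bar\pi$ before $\kappa$ and satisfies*
$$\|\pi\|^2\le C\varepsilon^{-1-\nu}.$$

*Proof.* For a square-integrable $\mathcal F_{\kappa-1}$-measurable vector $w$, let $\pi^w$ follow $\bar\pi$ before $\kappa$, equal $w$ at $\kappa$, and follow (4.9) afterwards. Then $\|\pi^w\|\le C(1+\|w\|)$. Write $r(\pi^w)=f+\mathcal Mw$ with $\mathcal M$ bounded and linear.

By Lemma 4.3(ii), $r(\pi^w)$ vanishes after $\kappa$ and equals $\Upsilon_\kappa w+\Gamma_\kappa x_\kappa+\Phi_\kappa$ at $\kappa$. Before $\kappa$ it depends on $w$ only through the term $\mathscr L_\kappa^\top w$ of $Y_\kappa$. Summation by parts on $\{0,\dots,\kappa\}$, as in (3.5), therefore gives
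$$\mathcal M^*z=\Upsilon_\kappa^\top z_\kappa+\mathscr L_\kappa\chi_\kappa .$$

For small $t>0$, let $w$ minimize $\|f+\mathcal Mw\|^2+t^2\|w\|^2$. Put $z=f+\mathcal Mw$, $y=\mathcal M^*z$ and $X^2=\|z\|^2+t^2\|w\|^2$. Optimality gives $y=-t^2w$, so
$$X^2=\langle f,z\rangle,\qquad \|z\|\le X,\qquad \|y\|\le tX .$$
Applying (4.6) to both players with $\mathcal C=\Sigma_\kappa$ yields $\|\chi_\kappa\|\le Ct^{1/2}X$. The bounded left inverses and the moment conditions on $\omega_k$ give $\|\chi_k\|+\|z_k\|\le C\|\chi_{k+1}\|$. Hence the times before $\kappa$ contribute at most $Ct^{1/2}X$ to $\langle f,z\rangle$.

At time $\kappa$ we have $|f_\kappa|\le F:=C(1+|x_\kappa|+|\bar\Phi_\kappa|)$. The variable $F$ is square integrable and measurable for the $\sigma$-field $\mathcal F^-$ of Lemma 4.6. Let $\delta=|\det\Upsilon_\kappa|$ and $\frac12<\theta<1$. Lemma 4.4(iii) gives $\mathbb E[\delta^{-\theta}\mid\mathcal F^-]\le C$, and Cramer's rule gives $|z_\kappa|\le C\delta^{-1}(|y|+|\chi_\kappa|)$. By conditioning on $\mathcal F^-$ and the Cauchy–Schwarz inequality,
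$$\begin{aligned}
\mathbb E[F|z_\kappa|\mathbf 1_{\delta\le t}]&\le Ct^{\theta/2}\|z\|\le Ct^{\theta/2}X,\\
\mathbb E[F\delta^{-1}|y|\mathbf 1_{\delta>t}]&\le Ct^{\theta/2-1}\|y\|\le Ct^{\theta/2}X,\\
\mathbb E[F\delta^{-1}|\chi_\kappa|\mathbf 1_{\delta>t}]&\le Ct^{\theta-1}\|\chi_\kappa\|\le Ct^{\theta-1/2}X .
\end{aligned}$$
Thus $X\le Ct^{\theta-1/2}$. By (3.3), $\operatorname{Reg}(\pi^w)\le Ct^{2\theta-1}$, while $\|w\|^2\le Ct^{2\theta-3}$. Choose $t$ so that the first bound equals $\varepsilon$. The energy is then at most $C\varepsilon^{-(3-2\theta)/(2\theta-1)}$, and it remains to take $\theta$ close to one. ∎

### 4.4 Games without Shocks and an Example

The shocks make the results above available for every base game. In a particular base game, the noise itself can play their role.

**Proposition 4.12.** *Let a base game satisfy Assumptions 2.1–2.3 and have breakdown time $\kappa\ge1$. Write $\tau=\omega_{\kappa-1}$. Suppose that, for almost every $(\omega_0,\dots,\omega_{\kappa-2})$:*

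*(a) $\tau$ has a positive continuous conditional density;*

*(b) $\Upsilon_\kappa$ and $\mathscr L_\kappa$ are locally Lipschitz in $\tau$, and $\det\Upsilon_\kappa(\tau)\ne0$ for almost every $\tau$;*

*(c) the vectors $\big(\mathscr L_\kappa(\tau)^\top w,\ \tau\mathscr L_\kappa(\tau)^\top w\big)$ with $\tau\in\mathbb R$ and $w\in\ker\Upsilon_\kappa(\tau)$ span $\mathbb R^{4n}$.*

*Then every $\bar\pi\in\mathcal H$ is sustainable before $\kappa$.*

*Proof.* Let $(\mathcal N^*z)_k=0$ for all $k\ge\kappa$. For almost every earlier history, $\chi_\kappa=a+\tau a'$ with $a,a'\in\mathbb R^{2n}$, and $z_\kappa$ is locally square integrable in $\tau$. If $\Upsilon_\kappa(\tau_0)w=0$, then Lemma 4.3(iii) gives, for almost every $\tau$ near $\tau_0$,
$$|w^\top\mathscr L_\kappa(\tau)(a+\tau a')|=|(\Upsilon_\kappa(\tau)w)^\top z_\kappa|\le C|\tau-\tau_0|\,|z_\kappa| .$$
The left side is continuous. It must vanish at $\tau_0$, since otherwise $z_\kappa$ would not be locally square integrable. By (c), $a=a'=0$, so $\chi_\kappa=0$.

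The rank condition now gives $z_k=0$ for $k<\kappa$. Lemma 4.3(iii) and (b) give $z_k=0$ for $k\ge\kappa$. Theorem 3.2 applies. ∎

**Example 4.13.** Let $n=m_1=m_2=1$ and $N\ge3$, and let the $\omega_k$ be independent standard Gaussian variables. Consider
$$x_{k+1}=(9+\omega_k)x_k+u^1_k+u^2_k,\qquad \mathcal J_i=\tfrac12\mathbb E\Big\{x_N^2+\sum_k\big[(u^i_k+6x_k)^2+\tfrac32x_k^2\big]\Big\}.$$
Condition (2.3) holds strictly, and so does Assumption 2.3. At the last step,
$$\Upsilon_{N-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad \Gamma_{N-1}=\begin{pmatrix}15\\15\end{pmatrix},\quad \mathscr L_{N-1}=\begin{pmatrix}15&9\\9&15\end{pmatrix},\quad \Delta_{N-1}=\frac{239}2\begin{pmatrix}1\\1\end{pmatrix}.$$
Hence
$$T_{N-1}=-\frac12\begin{pmatrix}1\\1\end{pmatrix},\qquad \Upsilon_{N-2}=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
and $\kappa=N-2$. In particular, the preservation of non-negativity on which [1, Remark 4.3] relies does not follow from (2.3).

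*(a) Constant coefficients.* The two components of $\hat r_\kappa$ add up to $3x_\kappa$. Also $\mathbb Ex_{k+1}^2\ge\mathbb Ex_k^2$ for all controls, so $\mathbb Ex_\kappa^2\ge\xi^2$. For $\xi\ne0$, Lemma 4.3(i) and (3.3) show that the regret is bounded away from zero. So Theorem 4.2 fails without shocks.

*(b) Small shocks.* Add uniformly distributed shocks with a common small amplitude $\lambda>0$. They have mean zero, so $\mathbb ET_{N-1}=-\frac12(1,1)^\top+O(\lambda^2)$. The matrix $\bar\Upsilon_{N-2}$ is deterministic, and
$$p_{\bar\Upsilon_{N-2}}(a)=\tfrac\lambda2(a_1+a_2)+O(\lambda^2).$$
Both players are therefore resonant with probability one. There is no equilibrium, and every play at the times $0,\dots,N-3$ is sustainable, with least energy $\varepsilon^{-1+o(1)}$.

*(c) Smooth random coefficients without shocks.* Return to the base game, let $0<\lambda\le1/100$ and $\tau=\omega_{\kappa-1}$, and change only two coefficients:
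$$R^1_\kappa=1+\lambda\sin\tau,\qquad L^1_\kappa=6+\lambda\cos\tau .$$
Condition (2.3) still holds strictly, so the game satisfies the standing assumptions of [1]. Now $\det\Upsilon_\kappa=\frac\lambda2\sin\tau$. At the zeros of $\sin\tau$ the kernel is spanned by $w=(1,1)^\top$, and $\mathscr L_\kappa^\top w=(-3\pm\lambda,-3)^\top$. Each sign occurs at infinitely many zeros, so condition (c) of Proposition 4.12 holds. Thus every play at the times $0,\dots,N-3$ is sustainable.

An exact equilibrium would satisfy $\hat r_\kappa=0$. Adding the two components gives
$$\lambda\sin\tau\cdot u^1_\kappa+(3+\lambda\cos\tau)x_\kappa=0 .$$
Given the earlier history, $x_\kappa$ is affine in $\tau$. Square integrability of $u^1_\kappa$ forces it to vanish at every zero of $\sin\tau$. So $x_\kappa=0$, and hence $\xi=0$. The game has no Nash equilibrium from any nonzero initial state.

## 5 Conclusion

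This paper has examined discrete-time LQ games with random coefficients at the point where the non-symmetric Riccati recursion stops. For uniformly convex games with transitory cost shocks, approximate equilibria always exist. For almost all amplitudes, an exact equilibrium exists precisely when the recursion is regular, and in that case approximate equilibria are close to it. When a determinant changes sign there is no equilibrium. If the noise is atomless and the rank condition holds, approximate optimality then places no restriction on a resonant player's actions at the earlier histories leading to that player's resonance. Example 4.13 shows that both effects also occur under the standard positivity assumptions without any shocks.

Three questions are not settled here: the existence of equilibria on the exceptional null set of amplitudes, the sustainable plays at histories from which the resonance at time $\kappa$ cannot be reached, and the corresponding problems in continuous time and over an infinite horizon.
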